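# Event-triggered finite-time stochastic control: Double-logarithmic bounds for the number of updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Zhou showed that a system with a one-sided Lipschitz drift can be driven to an equilibrium in finite time by feedback acting only through a scalar Brownian motion. They asked for an event-triggered version. We study this question when the noise coefficient is held constant between updates. If the drift is analytic and has no invariant line through the equilibrium in an actuated direction, then no scheme arrives after finitely many updates. If, in addition, the amplitude is at most that of the Peng–Zhou controller, then reaching accuracy $\varepsilon$ in bounded time takes at least of order $\log\log(1/\varepsilon)$ updates. With full actuation and the original gain condition, an explicit triggering rule attains this order and has finite expected control time. In that setting, the optimal count is $\log_{3-2\alpha}\log(1/\varepsilon)+O(1)$ when the Jacobian has no real eigenvalue, where $\alpha$ is the steepness exponent of the controller. At a generic planar node or saddle the base is $4-2\alpha$. For linear systems, we identify all initial states from which finitely many updates suffice.

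**Keywords:** finite-time control, stabilization by noise, event-triggered control, Zeno behavior, lower bound

## 1. Introduction

Multiplicative Itô noise can stabilize an unstable equilibrium (see Mao, 1994; Appleby et al., 2008), and the time and energy this takes have been estimated for linear and learned feedback laws (see Zhang et al., 2022). Building on the deterministic controller of Sun et al. (2017), Peng and Zhou (2023) designed a noise feedback that reaches the equilibrium exactly, in finite expected time. Its value has to be recomputed at every instant. Their concluding remarks name this as a practical obstacle and propose extending event-triggered designs to stochastic controllers.

Several lines of work bear on this proposal. Mao (2016) proved that periodically sampled noise feedback can stabilize exponentially, and Wen et al. (2026) found the exact sampling thresholds for a scalar linear system. These results concern linear feedback laws and asymptotic convergence. For control in the drift, Åström and Bernhardsson (2002) showed that event-based sampling can outperform periodic sampling, and Tabuada (2007) introduced the usual relative-threshold trigger. Such designs aim to exclude Zeno behavior, that is, infinitely many updates in a finite time. Yu and Chen (2021) studied how Zeno behavior arises in finite-time consensus for certain classes of threshold triggers. We know of no earlier lower bound on the number of updates that covers every triggering rule for noise feedback. This leaves two questions. Can noise achieve finite-time control with finitely many updates? If it cannot, how slowly can their number grow as the target is approached?

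In this paper, we treat both questions for controllers that hold the noise coefficient constant between updates, under the assumptions of Peng and Zhou on the drift.

* Suppose that the Taylor polynomial of the drift of degree $m$ leaves no actuated line through the origin invariant. Then finite-time control forces Zeno behavior, whatever the gains and the trigger. With amplitudes at most $k\|x\|^\alpha$ near the origin and $k\|x\|$ far from it, accuracy $\varepsilon$ in bounded time requires $\log_{m+2-2\alpha}\log(1/\varepsilon)-O(1)$ updates.
* With full actuation and the gain condition of Peng and Zhou, their controller has an event-triggered implementation with finite expected control time and at most $\log_{3-2\alpha}\log(1/\varepsilon)+O(1)$ updates.
* In the same setting, the lower bound is attained up to an additive constant when the Jacobian has no real eigenvalue, and at generic planar nodes and saddles.
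* A linear system can be controlled from every initial state with finitely many updates if and only if it is fully actuated and all its eigenvalues are real.

The simplest instance of the obstruction is classical: a Brownian motion and its time integral do not return to zero together (McKean, 1963). We need a quantitative form of this fact that holds for nonlinear drifts and is uniform in the direction and size of the noise. The proof uses two familiar devices. One is to rescale a degenerate diffusion to a polynomial model (see Földes and Herzog, 2024), and the other is a random walk over spatial scales (see, for instance, Ichiba et al., 2013).

Section 2 describes the model and the triggering rule. Section 3 states the results and applies them to examples. Section 4 compares noise with deterministic control. Section 5 contains the proofs, and Section 6 lists what remains open.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a unit vector $e$, $\Pi_e$ is the orthogonal projection onto $e^\perp$. The process $B_t$ is a scalar Brownian motion relative to a filtration $\{\mathscr F_t\}$ satisfying the usual conditions; the filtration may carry additional randomness. We set $\inf\emptyset=\infty$ and $\log^+r=\max\{\log r,0\}$. Positive constants $c$ and $C$ may change from line to line. In almost sure statements, $O(1)$ is bounded as $\varepsilon\to0$ by a finite random constant.

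## 2. Model Formulation

Let $x_0\in\mathbb R^n\setminus\{0\}$ be deterministic. Peng and Zhou (2023) consider $\mathrm dx_t=f(x_t)\mathrm dt+u(x_t)\mathrm dB_t$ under the following two conditions, which we assume throughout.

**Condition 1.** The field $f$ is locally Lipschitz and $f(0)=0$.

**Condition 2.** There is $L>0$ such that $\langle x,f(x)\rangle\le L\|x\|^2$ for all $x$.

Their controller is

$$
u(x)=k\max\{\|x\|,\|x\|^\alpha\}\frac{x}{\|x\|},\qquad u(0)=0, \tag{1}
$$

with $k>\sqrt{2L}$ and $0<\alpha<1$. We also allow $\alpha=0$. Let $\mathcal U\subseteq\mathbb R^n$ be the subspace of actuated directions. Full actuation means $\mathcal U=\mathbb R^n$, and pinning control of a network corresponds to a coordinate subspace.

**Definition 1.** A *scheme* consists of stopping times $0=t_0,t_1,t_2,\dots$, strictly increasing as long as they are finite, and $\mathscr F_{t_j}$-measurable vectors $u_j\in\mathcal U$. Up to $t_\infty=\lim_jt_j$, the state obeys

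$$
\mathrm dx_t=f(x_t)\,\mathrm dt+u_j\,\mathrm dB_t,\qquad t_j\le t<t_{j+1}. \tag{2}
$$

We call $t_j$ an *update* and $[t_j,t_{j+1})$ a *hold*. The scheme is *$(k,\alpha)$-bounded* if $\|u_j\|\le k\max\{\|x_{t_j}\|,\|x_{t_j}\|^\alpha\}$ for every $j$.

A scheme may use the whole past and full knowledge of $f$. Periodic, self-triggered and event-triggered rules are all included.

**Definition 2.** Put $\tau_\varepsilon=\inf\{t<t_\infty:\|x_t\|\le\varepsilon\}$. The *control time* is $\tau=\lim_{\varepsilon\downarrow0}\tau_\varepsilon$. The numbers of updates are

$$
N(\varepsilon)=\#\{j:t_j<\tau_\varepsilon\},\qquad N(0)=\#\{j:t_j<\tau\}.
$$

**Definition 3.** For given $k$ and $\alpha$, the *optimal order* equals $\beta>1$ if both of the following hold.

1. Every $(k,\alpha)$-bounded scheme has $N(\varepsilon)\ge\log_\beta\log(1/\varepsilon)-O(1)$ a.s. on $\{\tau<\infty\}$.
2. Some $(k,\alpha)$-bounded scheme has $\mathbb E\tau<\infty$ and $N(\varepsilon)\le\log_\beta\log(1/\varepsilon)+O(1)$ a.s.

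Thus $\beta$ is the best factor by which one update can, in the long run, multiply the number of correct digits. It depends on how strongly the drift pushes the state off a line through the origin. The next two conditions, each with an integer $m\ge1$, bound this effect from below and from above.

**Condition 3.** The field $f$ is $C^m$ near the origin, with homogeneous Taylor terms $f_1,\dots,f_m$. For every unit vector $e\in\mathcal U$, there is $d\le m$ with $\Pi_ef_d(e)\ne0$.

**Condition 4.** There is $K$ such that $\|\Pi_ef(se)\|\le K|s|^m$ for all unit vectors $e$ and all $|s|\le1$.

**Remark 1.** For $m=1$, Condition 3 says that $\mathcal U$ contains no real eigenvector of $Df(0)$, and Condition 4 follows from Condition 1.

We now give the triggering rule for $\mathcal U=\mathbb R^n$. It has two small parameters $\kappa$ and $r_*$. At an update, set $r=\|x_{t_j}\|$ and hold the value $u_j=u(x_{t_j})$ from (1). If $r=0$, there are no further updates.

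* **Outer rule** ($r>r_*$). Update when $\|x_t-x_{t_j}\|=\kappa r$ or $\|x_t\|=r_*$.
* **Inner rule** ($0<r\le r_*$). Put $\ell=\log(1/r)$ and $\Delta=k^{-2}\ell^2r^{2-2\alpha}$. Update as soon as

$$
\langle x_t,x_{t_j}\rangle=0,\qquad\text{or}\qquad\|x_t\|=\ell r,\qquad\text{or}\qquad t-t_j=\Delta. \tag{3}
$$

**Remark 2.** The outer rule is a relative threshold as in Tabuada (2007). Used alone, such a threshold needs at least $c\log(1/\varepsilon)$ updates, since a hold shrinks the norm at most by the factor $1-\kappa$. The inner rule instead lets the noise cancel the whole radial component. This typically takes a time of order $r^{2-2\alpha}$, during which the drift creates a transverse error of order at most $r^{3-2\alpha}$.

## 3. Limits and Realization of Event-Triggered Stabilization

### 3.1. Nonlinear Systems

We begin with the lower bound. All proofs are deferred to Section 5.

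**Theorem 1.** *Assume Conditions 1–3.*

*(i) Let $k,T>0$, $\alpha\in[0,1)$, $\delta\in(0,1)$ and $\beta=m+2-2\alpha$. There is a constant $C$, independent of the scheme, such that every $(k,\alpha)$-bounded scheme satisfies, with probability at least $1-\delta$,*

$$
N(\varepsilon)\ge\log_\beta\log\frac1\varepsilon-C\qquad\text{for all }\varepsilon\in(0,1)\text{ with }\tau_\varepsilon\le T. \tag{4}
$$

*In particular, $N(\varepsilon)\ge\log_\beta\log(1/\varepsilon)-O(1)$ a.s. on $\{\tau<\infty\}$.*

*(ii) Every scheme, with no restriction on its amplitudes, satisfies $\mathbb P(\tau<\infty,\ N(0)<\infty)=0$.*

Since $C$ is uniform, (4) also applies to schemes designed for one prescribed accuracy. For analytic fields, Condition 3 is exactly the hypothesis needed for (ii).

**Corollary 1.** *Assume Conditions 1 and 2, and let $f$ be analytic near the origin. The following statements are equivalent.*

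*(a) For some $x_0\ne0$ and some scheme, $\mathbb P(\tau<\infty,\ N(0)<\infty)>0$.*

*(b) There is a unit vector $e\in\mathcal U$ with $\Pi_ef(se)=0$ for all small $|s|$.*

*(c) Condition 3 fails for every $m$.*

The next result gives the upper bound.

**Theorem 2.** *Assume Conditions 1, 2 and 4; the last always holds with $m=1$. Let $\mathcal U=\mathbb R^n$, $k>\sqrt{2L}$, $\alpha\in[0,1)$ and $\beta=m+2-2\alpha$. Choose $\kappa>0$ so that*

$$
a\triangleq\frac{k^2(1-2\kappa^2)}{2(1+\kappa)^2}-L>0 .
$$

*If $r_*$ is small enough, the scheme of Section 2 satisfies*

$$
\mathbb E\tau\le\frac{\log^+\|x_0\|}{a}+C,
$$

*with $r_*$ and $C$ independent of $x_0$. Almost surely, $x_t\to0$ as $t\uparrow\tau$, and $N(\varepsilon)\le\log_\beta\log(1/\varepsilon)+O(1)$.*

After time $\tau$ the control is switched off and the state stays at zero. As $\kappa\to0$, the coefficient $1/a$ tends to $2/(k^2-2L)$, which is the coefficient in Theorem 1 of Peng and Zhou (2023).

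**Theorem 3.** *Assume Conditions 1 and 2, and let $\mathcal U=\mathbb R^n$, $k>\sqrt{2L}$ and $\alpha\in[0,1)$. For every $x_0\neq0$, the optimal order is as follows.*

*(a) It is $m+2-2\alpha$ if Conditions 3 and 4 hold with the same $m$. In particular, it is $3-2\alpha$ if $f$ is $C^1$ near the origin and $Df(0)$ has no real eigenvalue.*

*(b) It is $4-2\alpha$ if $n=2$, $f$ is $C^2$ near the origin, $Df(0)$ has two distinct real eigenvalues, and $\Pi_ef_2(e)\ne0$ for every unit eigenvector $e$.*

In the plane, these cases cover an open dense set of Taylor coefficients $(f_1,f_2)$.

**Example 1.** The neural network in Example 2 of Peng and Zhou (2023) has $L=8$ and

$$
f(x)=-\begin{bmatrix}1&2\\3&4\end{bmatrix}x+\begin{bmatrix}3&3\\1&3\end{bmatrix}\begin{bmatrix}\tanh x_1\\ \tanh 2x_2\end{bmatrix},\qquad Df(0)=\begin{bmatrix}2&4\\-2&2\end{bmatrix}.
$$

The eigenvalues are $2\pm2\sqrt2\,\mathrm i$. Hence no scheme controls this network with finitely many updates. For $k>4$ and $\alpha=1/2$, the optimal count is $\log_2\log(1/\varepsilon)+O(1)$.

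**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$ and let $f(z)=Lz+\mathrm i|z|^{m-1}z$ with $m$ odd. Conditions 1–4 hold with this $m$. The base in Theorem 1 is therefore sharp for every odd $m$. By Theorem 3(b), it is also sharp for $m=2$.

**Example 3.** Take the Lorenz system with parameters $(10,28,8/3)$ and move one of its two nonzero equilibria to the origin. With $w=\pm\sqrt{72}$, we have $f=f_1+f_2$, where

$$
f_1(x)=\begin{bmatrix}-10&10&0\\1&-1&-w\\w&w&-8/3\end{bmatrix}x,\qquad f_2(x)=\begin{bmatrix}0\\-x_1x_3\\x_1x_2\end{bmatrix}.
$$

Since $f_2(x)\perp x$, Condition 2 holds, and $\Pi_ef_2(e)=0$ only if $e_1=0$ or $e=\pm(1,0,0)$. The first two rows of the matrix show that no such $e$ is an eigenvector. Thus Condition 3 holds with $m=2$. With full actuation and $k>\sqrt{2L}$, the least number of updates is of order $\log\log(1/\varepsilon)$. Here the lower bound has base $4-2\alpha$ and the upper bound has base $3-2\alpha$.

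### 3.2. Linear Networks

Let $f(x)=Ax$. Invariant lines are now common, so we ask which initial states can exploit them. Let $\mathcal V$ be the largest $A$-invariant subspace of $\mathcal U$ on which $A$ has only real eigenvalues. It exists because a sum of such subspaces is again one.

**Theorem 4.** *(i) If $x_0\in\mathcal V$, then for every $k>0$ there is a scheme with $\|u_j\|\le k\|x_{t_j}\|$ and $\mathbb E\tau\le\mathbb EN(0)\le C$, where $C$ does not depend on $x_0$.*

*(ii) If $x_0\notin\mathcal V$, then both conclusions of Theorem 1 hold, with $\alpha=0$ and $\beta=3$. If also $\mathcal U=\mathbb R^n$ and $k>\sqrt{2L}$, the optimal order for $\alpha=0$ is $3$.*

**Example 4.** For the scalar system $f(x)=Lx$, the continuously updated controller (1) is guaranteed to work when $k>\sqrt{2L}$. By Theorem 4(i), holding the control allows any positive gain. The reason is that a held noise does not weaken as the state approaches zero.

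**Example 5.** Let $A$ be the interaction matrix of May's ecosystem, as in Example 3 of Peng and Zhou (2023). If $A$ has a nonreal eigenvalue, or if one species is not actuated, then $\mathcal V\ne\mathbb R^n$. From almost every initial state, finite-time control then requires infinitely many updates.

## 4. Comparison with the Deterministic Scheme

Peng and Zhou report that, in their simulations, noise generally outperforms the corresponding deterministic controller in time and energy. For the number of updates, the comparison is reversed.

**Proposition 1.** *Assume Condition 1, and let $k>0$ and $\alpha\in[0,1)$. If $r=\|x_0\|$ is small enough, there is a constant vector $v$ with $\|v\|\le kr^\alpha$ such that the solution of $\dot x=f(x)-v$ vanishes at time $\Delta=2r^{1-\alpha}/k$.*

*Proof.* Let $K$ be a Lipschitz constant of $f$ on the unit ball, and suppose that $4r\le1$ and $4K\Delta\le1$. For $\|v\|\le kr^\alpha=2r/\Delta$, Gronwall's inequality gives $\|x_t\|\le3r\mathrm e^{1/4}<4r$ on $[0,\Delta]$. The continuous map

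$$
v\longmapsto v+\frac{x_\Delta}{\Delta}=\frac1\Delta\Big(x_0+\int_0^\Delta f(x_t)\,\mathrm dt\Big)
$$

therefore sends the ball of radius $2r/\Delta$ into itself. By Brouwer's theorem it has a fixed point, and there $x_\Delta=0$. ∎

Near the equilibria of Examples 1–3, one deterministic hold thus suffices. With the same knowledge of $f$, no finite number of stochastic holds does.

## 5. Analytical Validation

For a real polynomial $q(s)=\sum_{d=0}^mq_ds^d$, write $[q]=\max_{1\le d\le m}|q_d|$. We use the following van der Corput estimate, which is the one-dimensional case of Stein and Wainger (2001, Proposition 2.1).

**Lemma 1.** *For $\varphi\in C^1[0,1]$,*

$$
\Big|\int_0^1\mathrm e^{\mathrm iq(s)}\varphi(s)\,\mathrm ds\Big|\le C_m[q]^{-1/m}\sup_{[0,1]}(|\varphi|+|\varphi'|).
$$

Apply it to the Gaussian density on each interval $[l,l+1]$, $l\in\mathbb Z$, and note that $[q]\le C_m(1+|l|)^m[q(l+\cdot)]$. Summing over $l$ gives, for a standard normal variable $g$,

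$$
|\mathbb E\,\mathrm e^{\mathrm iq(g)}|\le C_m[q]^{-1/m}. \tag{5}
$$

### 5.1. Estimation for a Polynomial Model

Let $P(s)=\sum_{d=1}^mp_ds^d$, where $p_d\in\mathbb R^n$ and $\max_d\|p_d\|=1$. For a scalar Brownian motion $W$, consider

$$
X_t=X_0+W_t,\qquad Y_t=Y_0+\int_0^tP(X_s)\,\mathrm ds,\qquad\max\{|X_0|,\|Y_0\|\}=1. \tag{6}
$$

Put $E_b=\{(X,Y):|X|\le b,\ \|Y\|\le b^3\}$.

**Lemma 2.** *There is $\theta\in(0,1/4]$, depending only on $m$, such that every process (6) ever enters $E_{2\theta}$ with probability at most $1/6$.*

*Proof.* **I: Short times.** Choose $s_0\in(0,2^{-m-3}]$ with $\mathbb P(\sup_{t\le s_0}|W_t|>1/4)\le1/12$. Outside this event, $|X|\le2$ and $\|P(X)\|\le2^{m+1}$ up to time $s_0$. Each of $X$ and $Y$ then moves by at most $1/4$, so the process avoids $E_{1/2}$ on $[0,s_0]$. All constants below depend only on $m$.

**II: A density bound.** Let $\xi$ be a Brownian motion on $[0,1]$ with $|\xi_0|\le s_0^{-1/2}$. Let $Q$ be a real polynomial of degree at most $m$ with $[Q]=1$, and put $I=\int_0^1Q(\xi_s)\,\mathrm ds$. We claim that $(\xi_1,I)$ has a density bounded by $C$.

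Divide $[0,1]$ into equal intervals $J_1,\dots,J_{m+1}$. Let $\phi_l\ge0$ be the symmetric tent function supported on $J_l$ with $\int(\phi_l')^2=1$. Set

$$
g_l=\int_0^1\phi_l'\,\mathrm d\xi,\qquad\tilde\xi=\xi-\sum_lg_l\phi_l,\qquad S=1+\sup_{[0,1]}|\tilde\xi|.
$$

Since $\operatorname{Cov}(g_l,\xi_s)=\phi_l(s)$, the $g_l$ are independent standard normal variables that are independent of $\tilde\xi$. Also $\tilde\xi_1=\xi_1$. Given $\tilde\xi$, we have

$$
I=\sum_{l=1}^{m+1}q^{(l)}(g_l),\qquad q^{(l)}(g)=\int_{J_l}Q(\tilde\xi_s+g\phi_l(s))\,\mathrm ds .
$$

For $1\le d\le m$, the coefficient of $g^d$ in $q^{(l)}$ is

$$
\sum_{d'=d}^m\binom{d'}{d}Q_{d'}\int_{J_l}\tilde\xi_s^{\,d'-d}\phi_l(s)^d\,\mathrm ds .
$$

This is a triangular linear map of $(Q_1,\dots,Q_m)$. Its diagonal entries are positive constants, and its other entries are at most $CS^m$ in absolute value. Inverting it gives $[q^{(l)}]\ge cS^{-m^2}$. By (5) and independence,

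$$
\big|\mathbb E(\mathrm e^{\mathrm i\omega I}\mid\tilde\xi)\big|\le\min\Big\{1,\ C\big(|\omega|S^{-m^2}\big)^{-(m+1)/m}\Big\},\qquad\omega\in\mathbb R .
$$

Fourier inversion shows that the conditional density of $I$ is at most $CS^{m^2}$. The continuous Gaussian process $\tilde\xi_s-\xi_0-s(\xi_1-\xi_0)$ is independent of $\xi_1$, and its law depends only on $m$. Hence $\mathbb E(S^{m^2}\mid\xi_1)\le C(1+|\xi_1|)^{m^2}$. Multiplying by the Gaussian density of $\xi_1$ proves the claim.

**III: Long times.** Choose a unit vector $v$ with $\langle v,p_d\rangle=1$ for some $d$. For $t\ge s_0$, put $\xi_s=X_{ts}/\sqrt t$. Then $\langle v,Y_t-Y_0\rangle=M\int_0^1Q(\xi_s)\,\mathrm ds$, where $[Q]=1$ and

$$
M=\max_d|\langle v,p_d\rangle|\,t^{1+d/2}\ge s_0^{m/2}t^{3/2}.
$$

Step II gives, for all $b_1,b_2>0$,

$$
\mathbb P(|X_t|\le b_1,\ \|Y_t\|\le b_2)\le Cb_1b_2t^{-2},\qquad t\ge s_0. \tag{7}
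$$

Let $b\le1/2$, and let $H$ be the first time from $s_0$ on at which the process lies in $E_b$. Given $H<\infty$, the motion $W$ stays within $b$ of $W_H$ for a time $b^2$ with a probability $c>0$ that does not depend on $b$. During that time, $|X|\le2b$ and $\|Y\|\le(1+2m)b^3$. By (7),

$$
c\,b^2\,\mathbb P(H<\infty)\le\int_{s_0}^\infty\mathbb P\big(|X_t|\le2b,\ \|Y_t\|\le(1+2m)b^3\big)\,\mathrm dt\le Cb^4 .
$$

Thus $\mathbb P(H<\infty)\le1/12$ for a small $b=2\theta$. Adding the probability from Step I completes the proof. ∎

### 5.2. Estimation for a Single Hold

**Lemma 3.** *Let $f$ be globally Lipschitz with constant $K$, with $f(0)=0$, and assume Condition 3. For every $\bar R\ge1$ there are $h,c>0$ with the following property. Let $\mathrm dx_t=f(x_t)\mathrm dt+u\,\mathrm dB_t$, where $u\in\mathcal U$ is constant, $\sigma=\|u\|\le\bar R$ and $0<r=\|x_0\|\le\bar R$. Put $\zeta=h\wedge\inf\{t:|B_t|=h\}$. Then, for every integer $l\ge1$,*

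$$
\mathbb P\Big(\min_{t\le\zeta}\|x_t\|<c\,\theta^{(m+2)l}\frac{r^{m+2}}{(\sigma\vee r)^2}\Big)\le2^{-l}. \tag{8}
$$

*Proof.* Suppose first that $\sigma\le r$. The displacement $z=\max_{t\le\zeta}\|x_t-x_0\|$ satisfies $z\le rh+Kh(r+z)$, so $z\le r/2$ for small $h$. Since $r\ge r^m/\bar R^{m-1}$, the event in (8) is empty for small $c$. From now on, let $\sigma>r$.

**I: Boxes adapted to the noise.** Write $u=\sigma e$ and $p_d=\Pi_ef_d(e)$. By Condition 3 and compactness, $c_0\le\max_d\|p_d\|\le C_0$, with positive constants independent of $e$. For a small $\eta>0$ and $i=0,1,\dots$, define

$$
\psi(\rho)=\sigma^{-2}\max_d\|p_d\|\rho^{d+2},\qquad\rho_i=\eta\sigma\theta^i,
$$

$$
D_i=\{x:|\langle x,e\rangle|\le\rho_i,\ \|\Pi_ex\|\le\psi(\rho_i)\}.
$$

We have $\theta^{m+2}\psi(\rho)\le\psi(\theta\rho)\le\theta^3\psi(\rho)$. If $\eta\bar R\le1$ and $C_0\eta^2\le1$, then also $c_0\sigma^{-2}\rho_i^{m+2}\le\psi(\rho_i)\le\rho_i$. Consequently,

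$$
\{\|x\|\le c_0\sigma^{-2}\rho_i^{m+2}\}\subseteq D_i\subseteq\{\|x\|\le2\rho_i\}. \tag{9}
$$

Fix $i$, put $\rho=\rho_i$, and rescale by

$$
t=\frac{\rho^2}{\sigma^2}s,\qquad W_s=\frac\sigma\rho B_t,\qquad\hat X_s=\frac{\langle x_t,e\rangle}{\rho},\qquad\hat Y_s=\frac{\Pi_ex_t}{\psi(\rho)} .
$$

The equation becomes

$$
\mathrm d\hat X=\mathrm dW+\mathcal R_1\,\mathrm ds,\qquad\mathrm d\hat Y=(\hat P(\hat X)+\mathcal R_2)\,\mathrm ds, \tag{10}
$$

where $\hat P$ has coefficients $p_d\rho^{d+2}/(\sigma^2\psi(\rho))$. The largest of their norms is $1$. Taylor's formula and the Lipschitz bound give

$$
\Big\|\Pi_ef(x)-\sum_{d=1}^mp_d\langle x,e\rangle^d\Big\|\le K\|\Pi_ex\|+o(|\langle x,e\rangle|^m),
$$

uniformly in $e$. Hence, as long as $x\in D_{(i-1)\vee0}$,

$$
|\mathcal R_1|\le\frac{2K\eta^2}{\theta},\qquad\|\mathcal R_2\|\le\frac{K\eta^2}{\theta^{m+2}}+\frac{o(\rho^m)}{c_0\rho^m}.
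$$

Because $\rho\le\eta\bar R$, both bounds tend to zero as $\eta\to0$, uniformly in $e$, $\sigma$ and $i$. We take $\eta$ small enough that both are at most $1$.

**II: The state tends to move outward.** We show that, for small $\eta$ and every $i\ge1$, a path started on $\partial D_i$ reaches $D_{i+1}$ before $\partial D_{i-1}$ with probability at most $1/3$.

Couple (10) with the model (6) that has the same initial point, the same $W$ and the polynomial $\hat P$. Choose $s_1$ so that

$$
\mathbb P\Big(\sup_{s\le s_1}|W_s|\le2+1/\theta\Big)\le1/6 .
$$

Consider times up to $s_1$ and up to the first visit to $\partial D_{i-1}$. There $|\hat X-X|\le s_1\sup|\mathcal R_1|$, and $\hat P$ is uniformly Lipschitz on bounded sets. So $|\hat X-X|\le\theta^3$ and $\|\hat Y-Y\|\le\theta^3$ once $\eta$ is small. Fix such an $\eta$.

By Lemma 2, with probability at least $2/3$ the model avoids $E_{2\theta}$ and $|W|$ exceeds $2+1/\theta$ by time $s_1$. The second property forces the true path to reach $\partial D_{i-1}$ by time $s_1$. The first keeps it out of $E_\theta$ until then, and $E_\theta$ contains the rescaled box $D_{i+1}$. This proves the assertion.

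Now record the indices of the successive distinct boundaries $\partial D_i$ that the path visits, and stop at index $0$. Each step takes finite time, since in $D_0$ the coordinate $\langle x,e\rangle$ is a multiple of Brownian motion with bounded drift. The index changes by $\pm1$, and it increases with conditional probability at most $1/3$. Thus $2^{\text{index}}$ is a nonnegative supermartingale, and from $\partial D_i$ we obtain

$$
\mathbb P(\text{reach }D_{i+l}\text{ before }\partial D_0)\le2^{-l}. \tag{11}
$$

**III: No return before $\zeta$.** Suppose that the path passes from $\partial D_0$ to $D_1$ during $[0,\zeta]$. Consider the final part of this passage, which lies in $D_0$, and use (10) with $i=0$. The rescaled duration is at most $h/\eta^2$, the increments of $W$ are at most $2h/\eta$, and both drifts are at most $m+1$. Choose $h$ so that

$$
2h/\eta+(m+1)h/\eta^2<1/2 .
$$

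Then $\max\{|\hat X|,\|\hat Y\|\}$ cannot fall from $1$ to $\theta\le1/4$. Hence no such passage occurs.

**IV: Conclusion.** Let $i\ge0$ be the least index with $2\rho_i<r$. By (9), $x_0\notin D_i$. Minimality and $\sigma>r$ give $\rho_i\ge r\min\{\eta,\theta/2\}$. To enter $D_{i+l}$ by time $\zeta$, the path must first meet $\partial D_i$. By Step III, it must then reach $D_{i+l}$ without visiting $\partial D_0$. By (11) and the strong Markov property, this has probability at most $2^{-l}$. Otherwise, (9) gives $\|x_t\|>c_0\sigma^{-2}(\theta^l\rho_i)^{m+2}$ on $[0,\zeta]$. This proves (8). ∎

### 5.3. Lower Bound for the Number of Updates

*Proof of Theorem 1.* **I: Localization.** For a $(k,\alpha)$-bounded scheme, the control in force at time $t$ has norm at most $k(1+\sup_{s\le t}\|x_s\|)$. Apply Itô's formula to $\|x\|^2$, stopped at $t_j$ and on large spheres. Condition 2 and the Burkholder–Davis–Gundy and Gronwall inequalities then bound $\mathbb E\sup_{t\le T,\,t<t_\infty}\|x_t\|^2$ uniformly over such schemes. So there is $R>\max\{1,\|x_0\|\}$, independent of the scheme, such that

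$$
\sup_{t\le T,\ t<t_\infty}\|x_t\|<R \tag{12}
$$

with probability at least $1-\delta/3$. We apply Lemma 3 with $\bar R=(1+k)R$ to a globally Lipschitz field that agrees with $f$ on the ball of radius $R$.

**II: Cutting long holds.** Define checkpoints by $\chi_0=0$ and

$$
\chi_{i+1}=(\chi_i+h/2)\wedge\inf\{t>\chi_i:|B_t-B_{\chi_i}|=h/2\}.
$$

They depend only on $B$ and tend to infinity. Choose $n_0$ so that, with probability at least $1-\delta/3$, at most $n_0$ of them lie in $[0,T]$.

Let $0=\nu_0<\nu_1<\cdots$ list the updates and checkpoints before $t_\infty$. These are stopping times, and they increase to $t_\infty$. On $[\nu_l,\nu_{l+1})$ the control is constant, $t-\nu_l<h$, and $|B_t-B_{\nu_l}|<h$.

Choose $l_0\ge1$ with $2^{1-l_0}\le\delta/3$. Whenever $x_{\nu_l}\ne0$ and the path has not yet left the ball of radius $R$, apply (8) conditionally on $\mathscr F_{\nu_l}$, with $l+l_0$ in place of $l$. The exceptional events have total probability at most $\delta/3$. We work on the event that none of them occurs, that (12) holds, and that $[0,T]$ contains at most $n_0$ checkpoints. Its probability is at least $1-\delta$.

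**III: Iteration.** Put $\lambda_t=\log(R/\|x_t\|)\ge0$. Let $r=\|x_{\nu_l}\|$, and let $\sigma$ be the amplitude in force at $\nu_l$. If $\nu_l$ is an update, then $\sigma\vee r\le\bar Rr^\alpha$, and we set $\gamma_l=\beta$. Otherwise $\sigma\vee r\le\bar R$, and we set $\gamma_l=m+2$. By induction, (8) shows that the state stays nonzero and that

$$
\lambda_t\le\gamma_l\lambda_{\nu_l}+C(l+1),\qquad\nu_l<t\le\nu_{l+1}\wedge T .
$$

Since every $\gamma_i\ge\beta>1$, it follows that

$$
\lambda_t\le\gamma_0\cdots\gamma_l\Big(\lambda_0+C\sum_{i\ge0}(i+1)\beta^{-i-1}\Big)\le C\gamma_0\cdots\gamma_l .
$$

Take $t=\tau_\varepsilon\in(0,T]$. Exactly $N(\varepsilon)$ of the times $\nu_0,\dots,\nu_l$ are updates, and at most $n_0$ are not. Therefore

$$
\log(1/\varepsilon)\le\lambda_{\tau_\varepsilon}\le C(m+2)^{n_0}\beta^{N(\varepsilon)} .
$$

This is (4). The case $\tau_\varepsilon=0$ has $\varepsilon\ge\|x_0\|$ and is absorbed into $C$. The almost sure statement follows by letting $\delta\to0$ and $T\to\infty$ along sequences.

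**IV: Arbitrary amplitudes.** Given any scheme and an integer $k$, keep its update times and replace $u_j$ by $u_j\mathbf 1_{\|u_j\|\le k}$. The result is a $(k,0)$-bounded scheme, so by (i) it a.s. does not arrive after finitely many updates. On $\{\tau<\infty,\ N(0)<\infty\}$, the original trajectory agrees up to $\tau$ with the truncated one for some $k$. This event is therefore null. ∎

*Proof of Corollary 1.* Theorem 1(ii) shows that (a) implies (c).

Assume (c). The sets

$$
Z_m=\{e\in\mathcal U:\|e\|=1,\ \Pi_ef_d(e)=0\text{ for }d\le m\}
$$

are nonempty, compact and decreasing, so they have a common point $e$. By analyticity, this $e$ satisfies (b).

Assume (b), and take $x_0=se$ with $s>0$ small and $u_0=e$. By pathwise uniqueness, the solution stays on the line $\mathbb Re$ until it leaves a neighborhood of the origin. On that line it is a scalar Brownian motion with bounded drift, so it hits zero first with positive probability. This gives (a). ∎

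### 5.4. Upper Bound for the Number of Updates

*Proof of Theorem 2.* Enlarge $K$ so that it is also a Lipschitz constant of $f$ on the unit ball.

**I: Outer phases.** During an outer hold, $\|u_j\|\ge kr$ and $\|x_t\|\le(1+\kappa)r$. The sine of the angle between $x_t$ and $u_j$ is at most $\kappa$. The drift of $\log\|x_t\|$ is therefore

$$
\frac{\langle x,f(x)\rangle}{\|x\|^2}+\frac{\|u_j\|^2}{2\|x\|^2}-\frac{\langle x,u_j\rangle^2}{\|x\|^4}\le-a .
$$

Call a maximal sequence of consecutive outer holds a phase, and measure time from its start. During the phase, $\log(\|x_t\|/r_*)+at$ is a nonnegative local supermartingale. Stop it at successive updates and pass to the limit. A phase that starts at radius $r$ then has expected duration at most $a^{-1}\log(r/r_*)$, and its path is a.s. bounded by the maximal inequality.

The coefficients in (2) are thus a.s. bounded on a finite interval, so $x_t$ has a limit at the end of the phase. Every hold except the last moves the state by at least $\kappa r_*$. Hence the phase contains finitely many holds and ends at radius $r_*$.

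**II: One inner hold.** Take $r_*$ so small that $\ell\ge5$, $\ell r\le1$ and $K\ell\Delta\le1$ for all $r\le r_*$. Put $e=x_{t_j}/r$, $\sigma=kr^\alpha$ and $Z_t=r+\sigma(B_t-B_{t_j})$. During the hold,

$$
\|x_t-Z_te\|\le K\ell r\Delta\le r. \tag{13}
$$

Call the hold a *success* if it ends with $\langle x_t,e\rangle=0$. Suppose that $Z$ leaves $(-r,(\ell-2)r)$ through $-r$ in a time less than $\Delta$. Until then, (13) keeps $\|x_t\|$ below $\ell r$, and it forces $\langle x_t,e\rangle$ to vanish no later than the exit. So the hold is a success.

The process $Z$ exits through the upper end with probability $2/(\ell-1)$. Its mean exit time is $2(\ell-3)r^2/\sigma^2$, while $\Delta=\ell^2r^2/\sigma^2$. By Markov's inequality,

$$
\mathbb P(\text{failure}\mid\mathscr F_{t_j})\le\frac2{\ell-1}+\frac2\ell\le\frac5\ell. \tag{14}
$$

The transverse part $Y=\Pi_ex$ starts at zero and carries no noise. By Condition 4, $\|\dot Y\|\le K(\ell r)^m+K\|Y\|$. After a success the state equals $Y$, so Gronwall's inequality gives

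$$
\|x_{t_{j+1}}\|\le2K\Delta(\ell r)^m=2Kk^{-2}\ell^{m+2}r^\beta .
$$

The next value $\ell'=\log(1/\|x_{t_{j+1}}\|)$ thus satisfies

$$
\ell'\ge\beta\ell-C_1\log\ell, \tag{15}
$$

where $C_1$ depends only on $K$, $k$ and $m$.

**III: Runs of successes.** Put $\ell_*=\log(1/r_*)$, and note that $1<2-\alpha<\beta$. Decrease $r_*$ so that

$$
\beta\ell-C_1\log\ell\ge(2-\alpha)\ell\quad\text{for }\ell\ge\ell_*,\qquad\sum_{i\ge0}\frac5{(2-\alpha)^i\ell_*}\le\frac12 .
$$

A *run* starts with an inner hold and continues up to and including the first failure. After $i$ successes, the current value of $\ell$ is $\ell_i\ge(2-\alpha)^i\ell_*$. By (14), each run has conditional probability at least $1/2$ of never failing. This includes the case in which it lands exactly at zero.

Since $\Delta=k^{-2}\ell^2\mathrm e^{-(2-2\alpha)\ell}\le C/\ell$, the duration of every run is bounded by a constant. A failure leaves the state in the unit ball, so the next run starts after an expected time of at most $\ell_*/a$. The expected number of runs is at most $2$. Together with Step I, this proves the bound on $\mathbb E\tau$. In the final run, $\|x_t\|\le\ell_i\mathrm e^{-\ell_i}\to0$.

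The final run starts after an a.s. finite number $J$ of updates. If it lands at zero after finitely many holds, then $N(\varepsilon)$ is bounded. Otherwise, (15) gives

$$
\ell_i\ge\beta^i\ell_*\prod_{i'<i}\Big(1-\frac{C_1\log\ell_{i'}}{\beta\ell_{i'}}\Big)\ge c\beta^i .
$$

Here each factor is at least $(2-\alpha)/\beta$, and the subtracted terms are summable because $\ell_{i'}$ grows geometrically. Thus $N(\varepsilon)\le J+i$ whenever $c\beta^i\ge\log(1/\varepsilon)$, which completes the proof. ∎

*Proof of Theorem 3.* Part (a) combines Theorems 1 and 2 with Remark 1. In part (b), Condition 3 holds with $m=2$, so Theorem 1 gives the lower bound.

For the upper bound, we change the first trigger in (3). Of the two eigenlines of $Df(0)$, choose one that makes the larger angle with the line $\mathbb Re$. Let $w$ be its normal, scaled so that $\langle w,e\rangle=1$. This angle is at least half the angle between the eigenlines, so $1\le\|w\|\le C_2$ for a constant $C_2$. Replace the first trigger by $\langle x_t,w\rangle=0$, and decrease $r_*$ so that $C_2K\ell\Delta\le1$.

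The first inequality in (13) now gives $|\langle x_t,w\rangle-Z_t|\le r$, so (14) is unchanged. At a success, $\langle x,e\rangle=-\langle Y,w\rangle$, and hence $\|x\|\le(1+C_2)\|Y\|$. Thus (15) holds with $m=1$ and a larger $C_1$.

A success also puts the state on an eigenline. For every later hold of the same run, $e$ is therefore an eigenvector, and $\|\Pi_ef(se)\|\le Cs^2$ for $|s|\le1$. For these holds, (15) holds with $m=2$. Step III applies with $r_*$ chosen for both versions of (15), and it yields the base $4-2\alpha$. ∎

### 5.5. The Linear Case

*Proof of Theorem 4.* (i) By Schur's theorem, $\mathcal V$ has an orthonormal basis $v_1,\dots,v_{n'}$ such that each $\mathcal V_i=\operatorname{span}(v_1,\dots,v_i)$ is $A$-invariant. Put $\mathcal V_0=\{0\}$ and $a_i=\langle Av_i,v_i\rangle$.

If $x_{t_j}\in\mathcal V_i\setminus\mathcal V_{i-1}$, let $X=\langle x,v_i\rangle$. Hold $u_j=kX_{t_j}v_i$ until $X=0$ or until one unit of time has passed. The state stays in $\mathcal V_i$, and

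$$
X_{t_j+s}=X_{t_j}\mathrm e^{a_is}\Big(1+k\int_0^s\mathrm e^{-a_is'}\,\mathrm dB_{t_j+s'}\Big).
$$

The hold therefore ends in $\mathcal V_{i-1}$ with a conditional probability $\mu_i>0$ that depends only on $a_i$ and $k$. It follows that $\mathbb E\tau\le\mathbb EN(0)\le\sum_i1/\mu_i$.

(ii) Let $\pi$ be the orthogonal projection onto $\mathcal V^\perp$. Since $\mathcal V$ is invariant, $y=\pi x$ satisfies

$$
\mathrm dy_t=\pi Ay_t\,\mathrm dt+\pi u_j\,\mathrm dB_t,\qquad y_0\ne0 .
$$

Its actuated subspace is $\pi\mathcal U\subseteq\mathcal U$. If this subspace contained a real eigenvector $e$ of $\pi A$, then $\mathcal V\oplus\mathbb Re$ would be a larger invariant subspace of $\mathcal U$ with real spectrum. Hence the projected system satisfies Condition 3 with $m=1$.

Since $\|y_t\|\le\|x_t\|$, the hitting times and update counts of $y$ do not exceed those of $x$. Conclusion (ii) of Theorem 1 therefore passes from $y$ to $x$.

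For conclusion (i), take a $(k,0)$-bounded scheme, and choose $R$ so that (12) fails with probability at most $\delta/2$. The controls $\pi u_j\mathbf 1_{\|u_j\|\le kR}$ form a $(kR,0)$-bounded scheme for the projected system. When (12) holds, they agree with $\pi u_j$ up to time $T$. Theorem 1(i), applied with $\delta/2$, gives (4) with $\beta=3$.

Finally, Theorem 2 with $m=1$ and $\alpha=0$ gives the matching upper bound under full actuation. ∎

## 6. Concluding Remarks

The finite-time controller of Peng and Zhou admits an event-triggered implementation under its original gain condition. For an analytic drift without an actuated invariant line through the target, however, no scheme with piecewise constant noise coefficients arrives in finite time without Zeno behavior. The practical cost of this obstruction is small, because a prescribed accuracy needs only a double-logarithmic number of updates. Our scheme saves actuator updates only: like other event-triggered schemes, it monitors the state continuously.

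Three questions remain open here. For nonlinear systems in dimension at least three whose Jacobian has a real eigenvalue, our two bounds generally have different bases, as Example 3 shows. Under pinning control, the lower bounds apply but we have no matching construction. Finally, we treat a single Brownian motion, and we do not know whether several independent ones can raise the optimal order.
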